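# Acceleration Needs Memory: Lower Bounds for Zeroth- and First-Order Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) fine-tuning methods store little besides the weights, and their convergence rates are not accelerated. We ask whether the first property forces the second. For an $L$-smooth convex loss on $\mathbb R^d$ with a minimizer within distance $R$, put $\kappa=LR^2/\varepsilon$. Writing down an $\varepsilon$-minimizer takes $\frac12\log_2\kappa$ bits per parameter. We prove that, in high dimension, every randomized method with about this much memory needs $\kappa^{1-o(1)}$ gradients, or $d\kappa^{1-o(1)}$ bits of loss values. The unaccelerated rates are therefore optimal. More generally, a method whose query points have $b$ bits per parameter, in any encoding, needs $\kappa^{2-o(1)}4^{-b}$ gradients. This is tight up to $b=\frac34\log_2\kappa$, where it meets Nesterov's rate. For the gradient-norm criterion the conclusion is reversed: the accelerated ZO rate is attained, up to logarithms, with $1+o(1)$ times the memory needed to store the answer.

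## 1 Introduction

Memory often decides which optimizer can be used to fine-tune a large model. The task is

$$\min_{x\in\mathbb R^d}f(x),$$

where one copy of $x$ may occupy most of the device. ZO methods are designed for this regime. They evaluate the loss at perturbed weights and regenerate each perturbation from a seed [2].

Bystrov, Medyakov, Bylinkin and Beznosikov [1] combine this design with parameter-free stepsizes and linear minimization oracles (LMOs). Their method, AdaNAGED, keeps the weights, a seed and a few scalars. For smooth, convex and Lipschitz objectives, they state an iteration bound that is inverse-quadratic in the target gradient norm, up to a non-vanishing term. They describe this dependence as optimal.

Without a memory constraint, momentum gives faster rates on convex problems. An optimality claim for unaccelerated methods must therefore rest on their memory. Existing memory lower bounds cannot support such a claim, because gradient descent and its accelerated version use the same memory up to a constant factor. This leaves the question of *whether any method can accelerate while storing little more than its own answer*. We settle it for both standard accuracy criteria, and the two answers differ.

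## 2 Related Work and Contribution

### 2.1 Related Work

**Zeroth-order complexity.** Accelerated random search uses $O(d\sqrt\kappa)$ loss values [3]. Dorn et al. [4] prove a matching lower bound for randomized methods when $32\le\kappa\le d^2$. With gradients, the high-dimensional complexity is $\Theta(\sqrt\kappa)$ [13, 14]. To our knowledge, these were also the best query lower bounds for general memory-limited methods in our regime $d\ge\kappa^3$.

**Memory–query tradeoffs.** Woodworth and Srebro [5] asked how memory affects oracle complexity. Tradeoffs are now known for nonsmooth optimization and feasibility problems [6–9]. They concern accuracies polynomially small in $d$, and they separate linear-memory methods from cutting-plane methods. Our bound on loss values borrows an idea from Marsden et al. [6]: producing many robustly independent vectors near a hidden subspace requires much information.

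**Inexact oracles and low precision.** The closest antecedent is the work of Devolder, Glineur and Nesterov [10, 11]. They model a gradient taken at a shifted point as an inexact oracle, and they design methods between gradient descent and acceleration. They also use nonsmooth lower bounds to show that fast methods must accumulate adversarial oracle errors. That argument does not cover exact answers from a smooth function at points chosen by the method. Quantized ZO methods such as [12] address the algorithmic side.

**Techniques.** Our hard function starts from the maximum of hidden linear forms [13], randomized as in [14]. Its geometry is related to the almost-injectivity of random projections on sets of small dimension [15]. The upper bounds combine linear coupling [16], gradient quantization [17] and recursive regularization [18].

### 2.2 Contribution

- We prove that *acceleration requires extra memory*. At the size of the answer, the rates $\kappa$ for gradients and $d\kappa$ for finite-precision loss values are essentially optimal among all randomized methods.
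- We determine the *gradient complexity as a function of the precision of the weights*. The lower bound allows every encoding and unlimited optimizer state.
- We show that *twice the size of the answer suffices* for the optimal ZO rate $O(d\sqrt\kappa)$.
- For the gradient-norm criterion used in [1], we improve the inverse-quadratic rate to an *inverse-linear rate with asymptotically minimal memory*.

## 3 Preliminaries

Norms are Euclidean unless marked otherwise. Logarithms have base two, and $P_S$ is the orthogonal projection onto a subspace $S$. The starting point is $0$. We use the assumptions of [1].

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ is convex.

**Assumption 3.** The function $f$ is $M$-Lipschitz.

Our hard functions satisfy all three assumptions. Our algorithms need only the first two.

**Criteria.** In the *loss problem*, $f$ has a minimizer of norm at most $R$, and the goal is $f(\hat x)-\min f\le\varepsilon$. In the *gradient problem*, $f(0)-\inf f\le\Delta$, and the goal is $\|\nabla f(\hat x)\|\le\varepsilon_g$. We write

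$$\kappa=LR^2/\varepsilon,\qquad \kappa_g=L\Delta/\varepsilon_g^2,$$

and assume that both are at least $4$. A method *solves* a problem if it succeeds with probability at least $2/3$ on every admissible function.

**Memory.** A *$b$-bit method* is a randomized method whose queries and output always lie in a fixed set $\mathcal C\subset\mathbb R^d$ with $|\mathcal C|\le2^{bd}$. We call $\mathcal C$ its *format*. The format may depend on all problem constants, but not on $f$ or on the random bits.

A method with $bd$ bits of memory, whose contents determine the point being evaluated, is a $b$-bit method. Seeds and counters count as memory here. The definition also covers methods with $b$-bit weights and unlimited additional state.

**Oracles.** The *first-order oracle* returns $(f(x),\nabla f(x))$ exactly. With a *$p$-bit oracle*, the method chooses at each query a measurable map from this pair to $\{0,1\}^p$ and receives its value. A loss value rounded to $p$ bits is the main example.

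## 4 Main Results

**Motivation.** The benchmark for memory is the size of the answer.

**Lemma 1.** *A $b$-bit method that solves the loss problem has $b\ge\frac12\log\kappa-\frac12$. One that solves the gradient problem has $b\ge\log\kappa_g-1$.*

Informally, a $b$-bit format has resolution $\sigma\approx R2^{-b}$. A smooth gradient can change by $L\sigma$ over this distance. At such a resolution, a smooth function might therefore imitate a nonsmooth one with Lipschitz constant $G\approx L\sigma$. The nonsmooth complexity would then be $(GR/\varepsilon)^2\approx\kappa^24^{-b}$.

**Our construction.** We start from $G\max_j\langle a_j,x\rangle$, with hidden directions $a_j$ in a random low-dimensional subspace $Y$. Ordinary smoothing averages these directions and reveals the solution. We must prevent this averaging at the points the method queries.

To do so, we add a quadratic on $Z=Y^\perp$. For a point of the format, the $Z$-component almost identifies the $Y$-component. A function of the $Z$-component can thus recognize the method's progress and lift the current linear piece above the hidden ones. The quadratic absorbs the nonconvexity of this lift. Since a format may contain clusters of any size, the lift is built at several scales.

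**Theorem 1.** *There are absolute constants $C,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $d\ge\kappa^3$. Suppose a $b$-bit method solves the loss problem in $T$ queries under Assumptions 1–3 with $M=LR$.*

*(i) With the first-order oracle and $\frac12\log\kappa\le b\le\frac34\log\kappa$,*

$$T\ge 2^{-C\sqrt{\log\kappa}}\;\kappa^2\,4^{-b}.$$

*(ii) With a $p$-bit oracle and $\frac12\log\kappa\le b\le\frac58\log\kappa$,*

$$T\ge 2^{-C\sqrt{\log\kappa}}\;\frac dp\,\kappa^3\,16^{-b}.$$

**Algorithm and theoretical analysis.** Let $Q_\rho$ round each coordinate, without bias, to one of the two nearest multiples of $\rho/\sqrt d$. Then $\mathbb EQ_\rho(v)=v$ and $\|Q_\rho(v)-v\|\le\rho$. We set $Q_0(0)=0$. Let $\Pi$ be the projection onto the ball of radius $R$.

> **Algorithm 1** (rounded linear coupling)
>
> **Input:** an integer $1\le m\le\sqrt\kappa$ and a failure probability $\beta\le1/3$.
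>
> Set $c=\beta/140$, $\ \sigma=cR/\sqrt{\kappa m}$, $\ \tau=cR/(\kappa\sqrt d)$, $\ K=\lceil\kappa/(cm)\rceil$ and $x_0=z_0=0$. Draw $t^*$ uniformly from $\{2m,\dots,K\}$.
>
> For $t=0,\dots,t^*-1$, with $\theta_t=\max\{2/(t+2),1/m\}$:
>
> 1. $y_t=Q_\sigma((1-\theta_t)x_t+\theta_tz_t)$.
> 2. $\hat g_t=Q_{\|g_t\|/2}(g_t)$, where $(g_t)_i=(f(y_t+\tau e_i)-f(y_t))/\tau$.
> 3. $z_{t+1}=Q_{m\sigma}\big(\Pi(z_t-\hat g_t/(20L\theta_t))\big)$.
> 4. $x_{t+1}=Q_\sigma(y_t-\hat g_t/L)$. Abort if $\|x_{t+1}\|>1200R/\beta$.
>
> **Return** $x_{t^*}$.

**Theorem 2.** *Under Assumptions 1–2, Algorithm 1 returns an $\varepsilon$-minimizer with probability at least $1-\beta$ in $O(\kappa/(\beta m))$ iterations. Each iteration uses one gradient, or $2(d+1)$ loss values with $p=O(\log(d\kappa/\beta))$ bits. It is a $b$-bit method with*

$$b=\tfrac12\log(\kappa m)+O(\log\tfrac1\beta).$$

*Its entire memory is $\log\kappa+O(\log\frac1\beta)$ bits per parameter, plus $O(p)$ bits. For $m=1$, the leading term falls to $\frac12\log\kappa$.*

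**Discussion.** For constant $\beta$, the iteration count is $O(\kappa^24^{-b})$. This is the intermediate rate of [11], and it shows that Theorem 1(i) is tight. For $d\ge\kappa^3$ polynomial in $\kappa$ and loss values of logarithmic length, the optimal complexities at two memory sizes follow, up to factors $\kappa^{o(1)}$.

| Total memory per parameter | Gradients | Loss values |
|---|---|---|
| $\frac12\log\kappa+O(1)$ | $\kappa$ | $d\kappa$ |
| $\log\kappa+O(1)$ | $\sqrt\kappa$ | $d\sqrt\kappa$ |

The lower bounds in the second row are the unrestricted ones [4, 14].

At full acceleration, the weights take $\frac34\log\kappa$ bits and the momentum variable takes $\frac14\log\kappa$ bits. Their sum has the same form as the size of the answer to the *gradient* problem. This leads to the opposite conclusion for that criterion.

**Theorem 3.** *Under Assumptions 1–2, the gradient problem can be solved with*

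$$O\!\left(\frac{d\sqrt{L\Delta}}{\varepsilon_g}\log^2\kappa_g\right)$$

*loss values. The memory is $\log\kappa_g+O(\log\log\kappa_g)$ bits per parameter, plus $O(\log(d\kappa_g))$ bits. By Lemma 1, the leading term is optimal.*

### 4.1 Results for different optimizers

Theorem 1 places no restriction on the update rule. It covers every finite-memory implementation of MeZO [2], AdaNAGED and AdaMuGED [1], with any LMO and any choice of stepsize and smoothing parameter. It also covers momentum methods that keep exact master weights but evaluate the model at $b$-bit weights.

For the SignSGD geometry, $\|g\|_1\le\sqrt d\,\|g\|$. Applying Theorem 3 with target $\varepsilon_g/\sqrt d$ gives $\ell_1$-stationarity after $\widetilde O(d^{3/2}\sqrt{L\Delta}/\varepsilon_g)$ values. The corresponding bound in [1] has order at least $d^3\varepsilon_g^{-2}$. For the Muon geometry on $d_1\times d_2$ matrices, nuclear-norm stationarity similarly takes $\widetilde O(d\sqrt{\min(d_1,d_2)L\Delta}/\varepsilon_g)$ values. Neither bound has a non-vanishing term. Unlike AdaNAGED, our algorithms take $L$ as an input.

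## 5 Conclusion

Whether minimal memory rules out acceleration depends on the accuracy criterion. It does for the loss, and it does not for the gradient norm.

Some questions remain open. The total memory needed to accelerate loss minimization lies between $\frac34\log\kappa$ and $\log\kappa$ bits per parameter with gradients, and between $\frac58\log\kappa$ and $\log\kappa$ with loss values. We do not determine these constants. Our proof of the factor $d$ in Theorem 1(ii) also requires answers of finite length.

## Appendix A. Notation and Useful Facts

**(F1) Concentration.** Let $a$ be uniform on the unit sphere of an $n$-dimensional subspace. For a fixed subspace $S$ of dimension at most $k$,

$$\mathbb P(\|P_Sa\|>t)\le2k\,e^{-nt^2/(2k)}.$$

This is the spherical cap bound applied to an orthonormal basis of $S$.

**(F2) Projected volume.** Let $Z$ be a uniformly random subspace of even codimension $n<d/2$, with $d^{n/2}\le2^d$. Fix $u_1,\dots,u_k$ with $k<n$ and *heights* $t_i=\operatorname{dist}(u_i,\operatorname{span}(u_1,\dots,u_{i-1}))>0$. Then

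$$\mathbb P(\|P_Zu_i\|\le\rho_i\text{ for all }i)\le\prod_{i=1}^k2^d(\rho_i/t_i)^{d-2n}.$$

Indeed, by Hadamard's inequality the event forces the ratio of projected to original volume to be at most $\prod_i\rho_i/t_i$. The squared ratio has Wilks' distribution: it is a product of independent variables $B_i\sim\mathrm{Beta}(\alpha_i,n/2)$, with $\alpha_i=(d-n-i+1)/2$ [19, §8.4]. For $\xi=(d-2n)/2$ we have $\alpha_i-\xi\ge1$, so

$$\mathbb EB_i^{-\xi}=\prod_{l=0}^{n/2-1}\frac{\alpha_i+l}{\alpha_i-\xi+l}\le d^{n/2}.$$

Markov's inequality gives the claim.

**(F3) Bumps.** For a finite set $A$ in a Euclidean space and $s>0$, there is a function $\psi_{A,s}$ with values in $[0,1]$ that equals $1$ within distance $2s$ of $A$ and $0$ beyond distance $4s$. It is $O(1/s)$-Lipschitz and $O(1/s^2)$-smooth, with absolute constants.

To see this, let $u=\min\{\operatorname{dist}(\cdot,A),4s\}$. Lasry–Lions regularization [20] gives a $1$-Lipschitz, $(2/s)$-smooth function $\tilde u$ with $|\tilde u-u|\le s/2$. Compose $\tilde u/s$ with a fixed smooth cutoff equal to $1$ below $5/2$ and to $0$ above $3$.

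**(F4) A local smooth maximum.** For $k\ge2$ arguments, put $\pi=1+1/\log k$ and

$$\operatorname{smax}_\delta(t)=\max_{\lambda\ge0,\ \sum\lambda_j=1}\Big\{\langle\lambda,t\rangle+\tfrac\delta2(1-\|\lambda\|_\pi^2)\Big\}.$$

It has three properties.

- Its value lies between $\max_jt_j$ and $\max_jt_j+\delta/2$.
- An argument more than $\delta$ below the maximum has zero weight and may be replaced by $-\infty$. This holds because the partial derivatives of $\frac12\|\lambda\|_\pi^2$ lie in $[0,1]$.
- Applied to $M'$-Lipschitz, $L'$-smooth functions, it gives an $M'$-Lipschitz function with smoothness constant $L'+4M'^2\log k/\delta$.

For the last property, $\frac12\|\cdot\|_\pi^2$ is $(\pi-1)$-strongly convex in $\ell_\pi$ [21], and $\|\cdot\|_1\le2\|\cdot\|_\pi$. The maximizing weights are therefore $(4\log k/\delta)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

**(F5) Storage.** An integer vector of norm at most $A\sqrt d$, where $A\ge1$, fits in $d(\log A+4)$ bits. For each entry, store its sign, its lowest $\lceil\log A\rceil$ bits, and the remaining quotient in unary. Entries can be read and replaced in place by scanning and shifting.

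**Proof of Lemma 1.** Take a radial Huber function with curvature $L$, centered at an arbitrary admissible point.

With limiting slope $LR$, its $\varepsilon$-minimizers form a ball of radius $\sqrt{2\varepsilon/L}$. The format must cover the ball of radius $R$ at this resolution.

With limiting slope $2\varepsilon_g$, every center of norm at most $\Delta/(2\varepsilon_g)$ is admissible, and the $\varepsilon_g$-stationary points form a ball of radius $\varepsilon_g/L$. Comparing volumes proves both bounds. ∎

## Appendix B. Proof of Theorem 1

Throughout, $\kappa$ is sufficiently large, and $o(1)$ is uniform over $d\ge\kappa^3$. We may assume $T\le d^2$. Rescale so that $R=1$ and $L=501$. Put $r=\sqrt\varepsilon$, so that $\kappa=501/r^2$. Define

$$\ell=\log\kappa,\quad n=2\lceil d^{0.9}\rceil,\quad d'=(1-2/\sqrt\ell)\,d,\quad\Lambda=2^{11\sqrt\ell},\quad s_0=2^{-(b+5)d/d'}.$$

Then $s_0=2^{-b-O(\sqrt\ell)}\le r$ and $d-2n-d'\ge d/\sqrt\ell$.

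### B.1 Scales of a format

Let $\mathcal C_0$ be the part of the format in the unit ball, and put $\nu(x,s)=|\mathcal C_0\cap B(x,s)|$. A *scale* is a number $s_02^i$ with integer $i\ge0$. Assign to each $x\in\mathcal C_0$ a scale $s(x)$ that maximizes $\nu(x,s)s^{-d'}$.

For each scale $s$, choose a maximal set $\mathcal N_s\subset\{x:s(x)=s\}$ with pairwise distances greater than $2s$. Every $x\in\mathcal C_0$ then has a *center* $v(x)\in\mathcal N_{s(x)}$ within distance $2s(x)$.

**Lemma 2.** *Every assigned scale is below $1$, so there are at most $\ell$ of them. Moreover:*

*(a) $|\mathcal N_s|\le32^{-d}s^{-d'}$;*

*(b) a ball of radius $t\ge s$ contains at most $(6t/s)^{d'}$ points of $\mathcal N_s$.*

**Proof.** Comparison with the scale $s_0$ gives $\nu(x,s(x))\ge(s(x)/s_0)^{d'}$. Since $\nu\le2^{bd}$, we get $s(x)<1$. The balls $B(v,s)$ with $v\in\mathcal N_s$ are disjoint, so $|\mathcal N_s|\le2^{bd}(s_0/s)^{d'}$. This is (a).

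For (b), take the center $v$ in the given ball with the smallest $\nu(v,s)$. Choose a scale $t'\in[3t,6t)$. The disjoint balls around the counted centers all lie in $B(v,t')$. Their number is at most $\nu(v,t')/\nu(v,s)\le(t'/s)^{d'}$. ∎

### B.2 The random subspace

Let $Y$ be a uniformly random $n$-dimensional subspace, and let $Z=Y^\perp$.

Fix points $x_0,\dots,x_k$ in the unit ball. A *chain* over these points is a sequence $(u_i,\rho_i)_{i=1}^k$ in which each term has one of two forms:

- $u_i=x_i-x_0$ and $\rho_i=r$;
- $u_i=v-x_i$ and $\rho_i=s$, for some scale $s$ and some $v\in\mathcal N_s$.

In addition, every term must have height $t_i\ge\Lambda\rho_i$ and satisfy $\|P_Zu_i\|\le4\rho_i$.

**Lemma 3.** *For fixed points and $k<n$, a chain exists with probability at most $2^{-dk}$.*

**Proof.** The height conditions do not involve $Y$. By (F2), it suffices to sum

$$\prod_i2^d(4\rho_i/t_i)^{d-2n}$$

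over all sequences satisfying them. We show that, for fixed earlier terms, the $i$-th factor sums to at most $2^{-d}$.

The first form contributes at most $2^d(4/\Lambda)^{d-2n}\le4^{-d}$.

For the second form, fix $s$ and consider heights in $[t,2t)$, where $t=2^j\Lambda s\le2$. The corresponding centers lie within $2t$ of the ball of radius $2$ about $x_i$ in $x_i+\operatorname{span}(u_1,\dots,u_{i-1})$. That ball has a $t$-net of size at most $(6/s_0)^n\le2^d$. By Lemma 2(b) with radius $3t$, there are at most $2^d(18t/s)^{d'}$ such centers. Their total contribution is at most

$$2^d(18t/s)^{d'}\cdot2^d(4s/t)^{d-2n}\le288^d\Lambda^{-d/\sqrt\ell}\le4^{-d}.$$

There are $O(\ell^2)$ pairs $(s,t)$, so the whole sum is at most $2^{-d}$. ∎

Draw $z^*$ uniformly from the ball of radius $1/4$ in $Z$. Define

$$\phi(x)=\frac{\|P_Zx-z^*\|^2}{r^2}+4\|P_Yx\|^2,\qquad\mathcal T=\{x:\phi(x)\le1\},$$

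$$V_s(x)=\{v\in\mathcal N_s:\|P_Z(v-x)\|\le4s\}.$$

The tube $\mathcal T$ lies in the unit ball.

**Lemma 4.** *With probability $1-o(1)$, the following hold.*

*(P1) Every $x\in\mathcal C\cap\mathcal T$ has $s(x)\le r$.*

*(P2) Every $x\in\mathcal C_0$ has a subspace $S_x$ of dimension at most $\ell$ such that $\operatorname{dist}(v,S_x)<\Lambda s$ for all $s$ and all $v\in V_s(x)$.*

**Proof.** If (P1) fails at a scale $s>r$, some $v\in\mathcal N_s$ has $\|P_Zv-z^*\|\le3s$. For fixed $v$, this has probability at most $(12s)^{d-n}\le12^ds^{d'}$. By Lemma 2(a), the total probability is at most $\ell(12/32)^d$.

For (P2), apply Lemma 3 with all points equal to $x$ and $k=\lceil b\rceil+1\le\ell$. With probability at least $1-2^{-d}$, no $x\in\mathcal C_0$ admits a chain of this length. For each $x$, take a chain that cannot be extended, and let $S_x$ be the span of its vectors and $x$. A center violating (P2) would extend the chain. ∎

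### B.3 The hard function

Set $\gamma=s_0$ for part (i) and $\gamma=r$ for part (ii). Define

$$\gamma_s=\max\{s,\gamma\},\qquad\delta=\frac{s_0^2}{\Lambda},\qquad G=\frac{\delta}{\Lambda\gamma},\qquad N=\Big\lfloor\Big(\frac G{160\varepsilon}\Big)^2\Big\rfloor.$$

Substitution gives

$$N=2^{-O(\sqrt\ell)}\kappa^24^{-b}\ \text{ in (i)},\qquad N=2^{-O(\sqrt\ell)}\kappa^316^{-b}\ \text{ in (ii)}.\tag{1}$$

In both cases, $\kappa^{1/2-o(1)}\le N\le r^{-2}$.

Draw $a_1,\dots,a_N$ independently and uniformly from the unit sphere of $Y$. Every use of (F1) below has exponent at least $n/\kappa^2\ge d^{0.2}$. Union bounds over polynomially many such events therefore cost $o(1)$.

For each scale $s\le r$, let

$$A_{j,s}=\{P_Zv:\ v\in\mathcal N_s,\ \langle a_j,v\rangle\le-4\Lambda\gamma_s\}\subset Z.$$

Define the lifts and the pieces by

$$w_1=8G\Lambda r,\qquad w_{j+1}(x)=8G\Lambda\sum_{s\le r}\gamma_s\,\psi_{A_{j,s},s}(P_Zx),\qquad h_j(x)=G\langle a_j,x\rangle+w_j(x).$$

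Let $q(x)$ be the Huber function of $\|P_Zx-z^*\|$ with curvature $1$ and limiting slope $3$. Put $W=\varepsilon(\sqrt{1+100\phi}-5)$. For $1\le i\le N$, define

$$f_i=q+\operatorname{smax}_\varepsilon\big(W,\ \operatorname{smax}_\delta(h_1,\dots,h_i,-\infty,\dots,-\infty)\big),$$

where the inner maximum has $N$ arguments. Given $Y$ and $z^*$, the function $f_i$ depends only on $a_1,\dots,a_i$. The hard function is $f_N$.

**Lemma 5.** *The function $f_N$ is convex, $501$-smooth and $4$-Lipschitz, and $0\le w_j\le\varepsilon/2$. With probability $1-o(1)$, its minimum is at most $-2\varepsilon$ and is attained in the unit ball.*

**Proof.** We have $w_j\le8\ell G\Lambda r\le8\ell s_0r/\Lambda\le\varepsilon/2$.

Since $\gamma_s/s\le\gamma/s_0$, (F3) shows that each $h_j$ is $O(\ell s_0/\Lambda)$-Lipschitz and $O(\ell/\Lambda)$-smooth. By (F4), the inner maximum is $r$-Lipschitz with smoothness constant $O(\ell^3/\Lambda)\le1$. The function $W$ is convex, $10r$-Lipschitz and $100$-smooth. Hence the outer maximum is $10r$-Lipschitz and $500$-smooth. Adding $q$ gives the stated constants.

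Each $w_j$ depends only on $P_Zx$, is $1$-smooth, and is constant where $\|P_Zx-z^*\|>2$. Therefore $q+h_j$ is convex. By the definition of $\operatorname{smax}$, the function $f_N$ is a maximum of convex combinations of $q+W$ and the functions $q+h_j$, shifted by constants. So $f_N$ is convex.

By (F1), with probability $1-o(1)$ all distinct pairs satisfy $|\langle a_j,a_l\rangle|\le1/(2N)$. Consider

$$\bar x=z^*-\frac1{20\sqrt N}\sum_ja_j.$$

Then $q(\bar x)=0$ and $\phi(\bar x)\le0.015$, so $W(\bar x)\le-3\varepsilon$. Also $G\langle a_j,\bar x\rangle\le-G/(40\sqrt N)\le-4\varepsilon$ for every $j$. Thus $f_N(\bar x)\le-2\varepsilon$. Outside $\mathcal T$ we have $f_N\ge W>0$, so the minimum is attained in $\mathcal T$. ∎

Say that $x$ *triggers* $a_j$ if $\langle a_j,v\rangle\le-4\Lambda\gamma_s$ for some $s\le r$ and $v\in V_s(x)$. We call such a $v$ a *witness*. If $x$ does not trigger $a_j$, then $w_{j+1}(x)=0$.

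**Lemma 6.** *Assume (P1). Let $x\in\mathcal C$ and $1\le i\le N$, and suppose that $|\langle a_l,x\rangle|\le s_0\|P_Yx\|$ for all $l>i$. If $x\in\mathcal T$, suppose also that $x$ triggers none of $a_i,\dots,a_N$. Then $f_N=f_i$ in a neighborhood of $x$, and $f_N(x)\ge0$.*

**Proof.** *Inside the tube.* Put $s=s(x)\le r$ and $v=v(x)\in V_s(x)$. Let $j$ be the first index with $\langle a_j,v\rangle>-4\Lambda\gamma_s$. Since $x$ does not trigger $a_i$, we have $j\le i$.

We claim that $w_j(x)\ge8G\Lambda\gamma_s$. For $j=1$, this follows from $\gamma_s\le r$. For $j>1$, the point $P_Zv$ belongs to $A_{j-1,s}$ and is within $2s$ of $P_Zx$, so the bump at scale $s$ equals $1$. Therefore

$$h_j(x)\ge-G(4\Lambda\gamma_s+2s)+8G\Lambda\gamma_s\ge3\delta.$$

For $l>i$, we have $w_l(x)=0$ and $h_l(x)\le Gs_0\le\delta$. By (F4) and continuity, these pieces can be deleted near $x$. Also $f_N(x)\ge h_j(x)>0$.

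*Outside the tube.* Here $W(x)\ge5\varepsilon\sqrt{\phi(x)}$, so $f_N(x)>0$. For $l>i$,

$$h_l(x)\le\delta\|P_Yx\|+\varepsilon/2\le\varepsilon\sqrt{\phi(x)}.$$

If some $h_j(x)$ with $j\le i$ exceeds $2\varepsilon\sqrt{\phi(x)}$, the later pieces can again be deleted. Otherwise the inner maxima of both $f_i$ and $f_N$ are below $W(x)-\varepsilon$. Both functions then equal $q+W$ near $x$. ∎

### B.4 Counting queries

Fix the method's random bits, and treat its output as query number $T+1$. Assume (P1) and (P2).

We define an auxiliary run with a *level*, initially $1$. At level $i$, only $a_1,\dots,a_i$ have been drawn. A query $x$ is processed in two steps.

1. If $x\in\mathcal T$ and $x$ triggers $a_i$, raise the level by one and draw the next vector.
2. Answer using $f_i$, where $i$ is now the current level.

The run stops if the level reaches $N$. Any remaining vectors are drawn at the end.

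Conditionally on the history, the undrawn vectors are independent and uniform. By (F1), with probability $1-o(1)$, every query $x$ and every $a_l$ still undrawn when $x$ is made satisfy

$$|\langle a_l,x\rangle|\le s_0\|P_Yx\|,\qquad\text{and}\qquad\|P_{S_x}a_l\|\le s_0\ \text{ if }x\in\mathcal T.$$

The second inequality and (P2) give $|\langle a_l,v\rangle|\le s_0+\Lambda s<4\Lambda\gamma_s$ for all $v\in V_s(x)$. So a query in the tube triggers no undrawn vector.

On this event, Lemma 6 applies to every query, with $i$ the level used to answer it. The auxiliary run therefore agrees with the true run on $f_N$ until it stops, and all its queries have $f_N\ge0$. By Lemma 5, outside an event of probability $o(1)$, the method succeeds only if the level reaches $N$.

**Proof of (i).** Each query raises the level by at most one. Hence $T+1\ge N-1$, and (1) gives the bound.

**Proof of (ii).** Now $\gamma_s=r$ for all $s\le r$. Let $x_i$ be the query that raises the level from $i$ to $i+1$. Choose its witness $v_i$ by a fixed rule.

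For $i\ge2$, the subspace

$$H_i=\operatorname{span}(x_1,v_1,\dots,x_{i-1},v_{i-1})$$

is determined before $a_i$ is drawn, and its dimension is at most $2N$. By (F1), with probability $1-o(1)$, we have $\|P_{H_i}a_i\|\le r$ whenever $H_i$ is defined. If the level reaches $N$, then for $2\le i\le N-1$,

$$\langle a_i,v_i-x_i\rangle+\langle a_i,x_i-x_1\rangle\le-4\Lambda r+r.$$

One of the two differences, which we call $u_i$, has $|\langle a_i,u_i\rangle|\ge2\Lambda r-r/2$. Since $\|u_i\|\le2$,

$$\operatorname{dist}(u_i,H_i)\ge|\langle a_i,u_i\rangle|-2r\ge\Lambda r.$$

All earlier $u_j$ lie in $H_i$. Moreover, $\|P_Z(x_i-x_1)\|\le2r$, and $\|P_Z(v_i-x_i)\|\le4s$ for the scale $s\le r$ of the witness. Thus $u_2,\dots,u_{N-1}$ form a chain over $x_1,\dots,x_{N-1}$, with base point $x_1$.

For fixed random bits, the method has at most $2^{pT}$ possible query sequences, and this collection does not depend on $Y$. By Lemma 3, the probability that some $N-1$ points from one of these sequences admit a chain is at most

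$$2^{pT}(T+1)^N\,2^{-d(N-2)}.$$

This is $o(1)$ if $pT\le dN/2$. A method that solves the problem therefore has $pT>dN/2$, and (1) completes the proof. ∎

## Appendix C. Proofs for Algorithm 1

### C.1 Proof of Theorem 2

We analyze all $K$ iterations with the abort disabled. Put $\zeta=c\varepsilon/R\le L\sigma$. If loss values are accurate to $L\tau^2/4$, then

$$\|g_t-\nabla f(y_t)\|\le L\tau\sqrt d=\zeta.$$

Let $x^*$ be a minimizer of norm at most $R$. Write

$$\Gamma_t=\|\nabla f(y_t)\|,\qquad E_t=f(x_t)-f(x^*),\qquad D_t=\|z_t-x^*\|^2.$$

**One iteration.** The point $x_{t+1}$ is within $\Gamma_t/(2L)+5\sigma/2$ of $y_t-\nabla f(y_t)/L$. Smoothness gives

$$f(x_{t+1})\le f(y_t)-\frac{\Gamma_t^2}{4L}+7L\sigma^2.$$

Convexity and Step 1 give

$$f(y_t)-f(x^*)\le(1-\theta_t)E_t+\theta_t\langle\nabla f(y_t),z_t-x^*\rangle+\Gamma_t\sigma.$$

Condition on the history up to $y_t$. Then $\mathbb E\hat g_t=g_t$ and $\mathbb E\|\hat g_t\|^2\le\frac52(\Gamma_t^2+\zeta^2)$. Since $D_t\le9R^2$, Step 3 gives

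$$\theta_t\langle\nabla f(y_t),z_t-x^*\rangle\le10L\theta_t^2\big(D_t-\mathbb ED_{t+1}+m^2\sigma^2\big)+\frac{\Gamma_t^2+\zeta^2}{16L}+3\theta_t\zeta R.$$

Add the three inequalities and use $\Gamma_t\sigma\le\Gamma_t^2/(16L)+4L\sigma^2$. Dividing by $\theta_t^2\ge m^{-2}$ yields

$$\mathbb E\Big[\frac{E_{t+1}-(1-\theta_t)E_t}{\theta_t^2}+\frac{\Gamma_t^2}{8L\theta_t^2}\Big]\le10L\,\mathbb E[D_t-D_{t+1}]+25cm\varepsilon.$$

**Accuracy.** Sum over $t<K$. The coefficient of $E_0$ is zero. All other coefficients are nonnegative because $\theta_t^{-1}\le\theta_{t-1}^{-1}+\frac12$. For $t\ge2m$, they are at least $m$. Hence

$$m\sum_{t=2m}^K\mathbb EE_t+\frac1{8L}\sum_{t<K}\frac{\mathbb E\Gamma_t^2}{\theta_t^2}\le35cm\varepsilon K\le70LR^2.\tag{2}$$

Since $K\ge4m$, we get $\mathbb EE_{t^*}\le70c\varepsilon=\beta\varepsilon/2$. The accuracy requirement thus fails with probability at most $\beta/2$.

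**Range.** Using $\|z_t\|\le2R$, $\sigma\le\theta_tR$ and Young's inequality,

$$\|x_{t+1}\|\le(1-\theta_t)\|x_t\|+7\theta_tR+\frac{\Gamma_t^2}{L^2R\theta_t^2}.$$

By (2), $\mathbb E\max_t\|x_t\|\le600R$. The algorithm aborts with probability at most $\beta/2$.

**Memory.** The vectors $x_t$ and $y_t$ overwrite each other. By (F5), they take $\frac12\log(\kappa m)+O(\log\frac1\beta)$ bits per parameter. The vector $z_t$ takes $\frac12\log(\kappa/m)+O(\log\frac1\beta)$ bits per parameter.

The vector $g_t$ is never stored. One pass of $d+1$ queries finds its norm, and a second pass writes $\hat g_t$ in $O(d)$ bits. The projection and the rounding steps are likewise done in passes. Scalars of $O(\log(d\kappa/\beta))$ bits make arithmetic errors negligible. The same number of bits of each loss value suffices, since differences can be recovered from residues modulo a sufficiently large power of two.

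A query is specified by $y_t$ and one coordinate index, which gives the stated $b$. If $m=1$, then $y_t=z_t$, and $x_t$ is needed only as the output. A single vector then suffices besides $\hat g_t$. ∎

### C.2 Proof of Theorem 3

Let $J$ be the least integer with $4^{-J}L\le\varepsilon_g^2/(32\Delta)$. Set $\mu_j=4^{j-J}L$, $\eta=\varepsilon_g/(8(J+1))$ and $c_0=0$. For $j=0,\dots,J$, let $u_j$ minimize the $2L$-smooth function

$$F_j(x)=f(x)+\tfrac{\mu_j}2\|x-c_j\|^2.$$

At stage $j$, run Algorithm 1 on $F_j$, centered at $c_j$. Use radius $\varepsilon_g/\mu_j$, accuracy $\eta^2/(2\mu_j)$, failure probability $1/(3(J+1))$, and the largest allowed $m$. Call the output $\hat u_j$, and put

$$c_{j+1}=Q_{\eta/(4\mu_j)}\big((c_j+3\hat u_j)/4\big).$$

**Accuracy.** Write $\rho_j=\|\nabla f(u_j)\|=\mu_j\|u_j-c_j\|$. We show by induction that, as long as the stages succeed,

$$\rho_j\le\varepsilon_g/4+4j\eta.$$

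This bound also justifies the radius used at stage $j$.

The inequality $F_0(u_0)\le f(0)$ gives $\rho_0\le\sqrt{2\mu_0\Delta}\le\varepsilon_g/4$. If stage $j$ succeeds, strong convexity gives $\|\hat u_j-u_j\|\le\eta/\mu_j$. Hence $c_{j+1}$ is within $\eta/\mu_j$ of $\bar c=(c_j+3u_j)/4$.

With center $\bar c$ and weight $\mu_{j+1}$, the regularized minimizer would still be $u_j$. The map from the center to $\nabla f$ at the regularized minimizer is the gradient of a Moreau envelope, so it is $\mu_{j+1}$-Lipschitz. Therefore $\rho_{j+1}\le\rho_j+4\eta$.

All stages succeed with probability at least $2/3$. Since $\mu_J=L$, we then have $\|\nabla f(\hat u_J)\|\le\rho_J+\eta\le\varepsilon_g$.

**Cost.** Stage $j$ is a loss problem with parameter $O(J^2L/\mu_j)$. By Theorem 2, it uses $O(dJ^2\sqrt{L/\mu_j})$ values. The total is $O(dJ^2\sqrt{\kappa_g})$.

Its working vectors are stored relative to $c_j$, in $\log(L/\mu_j)+O(\log J)$ bits per parameter. On the success event, $\|c_{j+1}-c_j\|\le\varepsilon_g/\mu_j$, so $\|c_j\|\le2\varepsilon_g/\mu_0$. We abort if this bound fails. By (F5), the center takes $\log(\mu_j/\mu_0)+O(\log J)$ bits per parameter. At every stage, the sum is

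$$\log(L/\mu_0)+O(\log J)=\log\kappa_g+O(\log\log\kappa_g).\qquad∎$$

## References

1. D. Bystrov, D. Medyakov, D. Bylinkin, A. Beznosikov. Zero-order parameter-free optimization for LMO-based methods: novel approach for efficient fine-tuning. arXiv, June 2026.
2. S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
3. Yu. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
4. Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
5. B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. *COLT*, 2019.
6. A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
7. X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.
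8. M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
9. M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
10. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.
11. O. Devolder, F. Glineur, Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper, 2013.
12. J. Zhou et al. QuZO: quantized zeroth-order fine-tuning for large language models. arXiv:2502.12346, 2025.
13. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
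15. B. Hunt, V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12, 1999.
16. Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*, 2017.
17. D. Alistarh et al. QSGD: communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
18. Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
19. T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.
20. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.
21. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
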